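# Tukey's Depth in a High-Dimensional Normal Sample: Its Exact Size, and When It Can Be Found

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tukey's depth is studied for a sample of size $n$ from the standard normal distribution on $\mathbf R^d$, when $d\to\infty$ and $d/n\to0$. The points considered are fixed multiples of the sample mean plus nonrandom vectors, at distance about $h\sqrt{d/n}$ from the sample mean. The depth of such a point falls short of ½ by a multiple of $\sqrt{d/n}$, and we identify the multiple. If $h\ge1$, an algorithm with $O(nd)$ operations finds a half space that accounts for all but an arbitrarily small fraction of the shortfall. If $h<1$, no rule that is stable, in a Lipschitz sense, can do so. The true center lies exactly on the boundary. We also obtain, in closed form, the constant in the Glivenko-Cantelli theorem for half spaces under the same assumptions.

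## Introduction

Let $P_n$ be the empirical measure of a sample $\xi_1,\dots,\xi_n$ from a distribution $P$ on $\mathbf R^d$. For a unit vector $u$, put $H_{u,t}=\{x:u\cdot x\le u\cdot t\}$. The depth of the point $t$ is

$$D_n(t)=\inf_u P_nH_{u,t}.\tag{1}$$

Nolan (1988) showed that, near the center of a spherically symmetric distribution in the plane, $D_n$ behaves like the infimum of a Gaussian process plus a linear function. The process has covariance $\arcsin(u\cdot v)/2\pi$. She deduced the limit law of the deepest point. Bai and He (1999) and Massé (2002) carried the theory to other fixed dimensions.

This description leaves two questions. How large is the infimum? And can a direction that attains it be found? We answer both for normal samples of growing dimension. The answers turn on a special property of the arcsine covariance.

For the first question, Vapnik-Červonenkis theory supplies the order $\sqrt{d/n}$ but no constant. See Chen, Gao and Ren (2018) and Minsker and Shen (2024) for bounds of this kind on depth, and Bickel, Kur and Nadler (2018) for projection pursuit. For the second, the minimization in (1) is NP-hard in general (Johnson and Preparata 1978), and random search can need exponentially many directions (Briend, Lugosi and Oliveira 2023).

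The depth of the center is the statistic of Hodges's (1955) sign test. It also has the law of the least error rate of a linear classifier through the origin on randomly labelled data, a quantity studied by Gardner and Derrida (1988). Györgyi and Reimann (1997) predicted continuous replica symmetry breaking for that problem, by nonrigorous methods, and related a limit with large $n/d$ to a spherical spin glass. The closest rigorous work is that of Montanari and Zhou (2024), for fixed $n/d$. They construct message passing algorithms for general projection indices, whose optimality depends on a conjectured formula for the optimum and on a further hypothesis about its solution. Huang, Sellke and Sun have announced a barrier for Lipschitz algorithms in that regime. Here $n/d$ may tend to infinity at any rate. We determine both the optimum and the algorithmic value, with no unproved hypothesis, and we find exactly when they agree.

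The methods come from the theory of spin glasses. We use the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Building a solution from small orthogonal steps is an idea of Subag (2021) and Montanari (2019), and our analysis of the steps uses Gaussian conditioning as in Bolthausen (2014). The negative result adapts the branching argument of Huang and Sellke (2021, 2023), with the uniform concentration device of Subag (2018), to samples that share observations.

## Main Result

Throughout, $P$ is standard normal, $d\to\infty$ and $d/n\to0$. Write $X$ for the $n\times d$ data matrix and $\bar\xi$ for the sample mean. Measure the shortfall of a half space by

$$\Delta_n(u,t)=\sqrt{2\pi n/d}\,\big(\tfrac12-P_nH_{u,t}\big).\tag{2}$$

Fix a real number $a$ and nonrandom vectors $b_n$ with $\sqrt{n/d}\,|b_n|\to\beta<\infty$. Set

$$t_n=a\bar\xi+b_n,\qquad h=\sqrt{(1-a)^2+\beta^2}.\tag{3}$$

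Then $h$ is the limit in probability of $\sqrt{n/d}\,|t_n-\bar\xi|$. The sample mean has $h=0$, the true center has $h=1$, and nonrandom points have $h\ge1$.

Two functions of $h$ enter the theorem. Let $\gamma(q)=q(1-q^2)^{-3/2}$, the second derivative of the arcsine. Let $\mathcal C$ be the class of positive, nonincreasing, concave functions on $[0,1)$. Define

$$J_h(\phi)=\frac12\Big[h^2\phi(0)+\int_0^1\Big(\gamma\phi+\frac1\phi\Big)dq\Big],\qquad V(h)=\inf_{\phi\in\mathcal C}J_h(\phi),\tag{4}$$

$$A(h)=r^{-3}+2\int_0^r\frac{dx}{1+x^4},\quad\text{where } r>0 \text{ solves }\ h^2=1+r^{-6}(1-r^4)\sqrt{1+r^4}.\tag{5}$$

For $h=0$, take $r=\infty$.

A *rule* is a unit vector $\hat u_n$ computed from $X$, possibly with independent randomization. Call it *stable* if $\hat u_n-g_n(X)\to0$ in probability, for some maps $g_n$ into the closed unit ball that satisfy

$$|g_n(X)-g_n(\tilde X)|\le\lambda_n\|X-\tilde X\|_F,\qquad\lambda_n\to0 .$$

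Here $\|\cdot\|_F$ is the Frobenius norm. The map $g_n$ may depend on the randomization, but $\lambda_n$ may not. No limit is placed on running time.

**(6) Theorem:** *Let $t_n$ and $h$ be as in (3), and let $\varepsilon>0$.*

*(i) $\sup_u\Delta_n(u,t_n)\to V(h)$ in probability. That is, $D_n(t_n)=\frac12-(V(h)+o_p(1))\sqrt{d/2\pi n}$.*

*(ii) There is a stable rule, computed in $O(nd)$ operations on real numbers, for which $\Delta_n(\hat u_n,t_n)\ge A(h)-\varepsilon$ with probability tending to one. The implied constant depends on $h$ and $\varepsilon$.*

*(iii) Every stable rule has $\Delta_n(\hat u_n,t_n)\le A(h)+\varepsilon$ with probability tending to one.*

*(iv) $V(h)=A(h)$ if $h\ge1$, and $V(h)>A(h)$ if $h<1$.*

**(7) Corollary:** *Both $\sqrt{n/d}\,(\frac12-D_n(0))$ and $\sqrt{n/d}\,\sup_{u,t}|P_nH_{u,t}-PH_{u,t}|$ converge in probability to*

$$\frac1{\sqrt{2\pi}}\Big(1+\frac{\pi+2\log(1+\sqrt2)}{2\sqrt2}\Big)\approx1.0907 .$$

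**(8) Corollary:** *For each $\varepsilon>0$ there is a randomized algorithm, with input $\xi_1-t,\dots,\xi_n-t$ and $O(nd)$ operations, that has the following property. For every nonrandom sequence $t=t_n$, its output $\hat u_n$ satisfies*

$$\tfrac12-P_nH_{\hat u_n,t_n}\ge(1-\varepsilon)\big(\tfrac12-D_n(t_n)\big)$$

*with probability tending to one.*

The location of the boundary can be seen without the proof. A stable rule attains the value of the problem (4) with the concavity requirement dropped. The solution of that relaxed problem is constant up to a point $q_h$, and equals $\gamma^{-1/2}$ afterwards. Differentiation gives

$$(\gamma^{-1/2})''=\frac{3(1-2q^2)}{4q^2(1-q^2)^2}\,\gamma^{-1/2}.\tag{9}$$

So the relaxed solution is concave exactly when $q_h\ge1/\sqrt2$. The equation for $q_h$ contains the same factor $1-2q^2$, and it gives $q_h=1/\sqrt2$ exactly when $h=1$.

**Proof of (6):** There are five steps. The first compares $V$ with $A$. The second replaces the empirical process by a Gaussian process and proves (i). The third and fourth construct the rule in (ii) and check its stability. The fifth proves (iii).

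Write $\nu_n=\sqrt n(P_n-P)$, and let $\Phi$ be the normal distribution function. Constants $C$ do not depend on $n$ or $d$, and $\|\cdot\|$ is the operator norm. The standard comparison and concentration inequalities that we name are in Boucheron, Lugosi and Massart (2013). Two further results are quoted.

Intersections of two half spaces form a Vapnik-Červonenkis class of dimension $O(d)$. If $F$ ranges over those intersections with $PF\le\delta\le1$, then

$$\mathbf E\sup_F|\nu_nF|\le C\sqrt{d\,\delta\log(2/\delta)}+Cd\log(2/\delta)/\sqrt n,\tag{10}$$

with a universal $C$. This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), combined with the covering bound of Haussler (1995).

Next, let $\Lambda$ be a nonzero polynomial with nonnegative coefficients and $\Lambda(0)=\Lambda'(0)=0$. Let $W$ be a centered Gaussian process with covariance $\Lambda(u\cdot v)$, and let $e$ be a unit vector. The ground state formula (Chen and Sen 2017, Theorem 1) says that

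$$\lim_{d\to\infty}\mathbf E\sup_u\big[d^{-1/2}W(u)+h\,u\cdot e\big]=\inf_{\phi\in\mathcal C}\frac12\Big[h^2\phi(0)+\int_0^1\Big(\Lambda''\phi+\frac1\phi\Big)dq\Big].\tag{11}$$

They write $\phi(q)=L-\int_0^q\alpha$ and require $\phi$ to be bounded away from zero. Adding a small constant to $\phi$ shows that this requirement does not change the infimum.

*Step 1. The two variational problems.* Put $\Gamma(q)=\arcsin q+(h^2-1)q$. Then $\Gamma'(0)=h^2$, $\Gamma''=\gamma$, and $\Gamma'$ is convex on $[0,1)$. The function

$$q\gamma(q)-\Gamma'(q)=1-h^2+(2q^2-1)(1-q^2)^{-3/2}$$

increases strictly from $-h^2$ to infinity. Call its zero $q_h$. This zero is continuous in $h$, and $q_h\ge1/\sqrt2$ if and only if $h\ge1$. Define

$$M(q)=q\gamma(q_h)\ \text{ for }q\le q_h,\qquad M(q)=\Gamma'(q)\ \text{ for }q\ge q_h .$$

The linear piece is tangent to $\Gamma'$, so $M\le\Gamma'$. Also $M(0)=0$, $M$ is strictly increasing, and $M/\Gamma'$ is nondecreasing on $(0,1)$. The substitution $q=(1+x^4)^{-1/2}$ turns the equation for $q_h$ into the equation for $r$, and gives

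$$\int_0^1\sqrt{M'}\,dq=q_h\sqrt{\gamma(q_h)}+\int_{q_h}^1\sqrt\gamma\,dq=A(h).$$

In particular, $A$ is continuous. Put $\phi_h=(M')^{-1/2}$. For $h>0$ this function is nonincreasing and extends continuously to $[0,1]$. Substitution in (4) gives $J_h(\phi_h)=A(h)$.

If $\phi$ is nonnegative and nonincreasing, its upper level sets are initial intervals. So any measure $\mu$ on $[0,1]$ with $\mu[0,q]\le\Gamma'(q)$ for all $q<1$ satisfies

$$\int\phi\,d\mu\le h^2\phi(0)+\int_0^1\gamma\phi\,dq.\tag{12}$$

Take $d\mu=M'dq$. For $\phi$ in $\mathcal C$,

$$J_h(\phi)\ge\tfrac12\int_0^1(M'\phi+1/\phi)\,dq\ge A(h),\tag{13}$$

and equality forces $\phi=\phi_h$ on $(0,1)$.

For $k\ge3$, let $V_k$ be the right side of (11) when $\Lambda$ is the Taylor polynomial of degree $k$ of $\arcsin q-q$. The second derivatives of these polynomials are at least $q$ and increase to $\gamma$. Hence $V_k\le V(h)$, and $V(h)$ is finite because $\phi=1-q$ is allowed.

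Choose functions $\phi^{(k)}$ in $\mathcal C$ that come within $1/k$ of attaining $V_k$. Concavity gives $\phi^{(k)}(q)\ge(1-q)\phi^{(k)}(0)$, so the values $\phi^{(k)}(0)$ are bounded. A subsequence converges pointwise on $[0,1)$ to a nonincreasing concave $\phi\ge0$. By Fatou's lemma $J_h(\phi)\le\lim V_k$, which also forces $\phi>0$. Therefore

$$V_k\to V(h),\ \text{ and the infimum in (4) is attained.}\tag{14}$$

It follows that $V(h)\ge A(h)$, with equality exactly when $\phi_h$ belongs to $\mathcal C$. By (9), this happens exactly when $h\ge1$. Part (iv) is proved.

*Step 2. Gaussian approximation.* For $|t|\le C\sqrt{d/n}$, the sets $H_{u,t}$ and $H_{u,0}$ differ by a slab whose probability tends to zero uniformly. By (10) and a Taylor expansion of $\Phi$,

$$\Delta_n(u,t)=\sqrt{2\pi/d}\;\nu_n\{x:u\cdot x>0\}-\sqrt{n/d}\;u\cdot t+o_p(1),\tag{15}$$

uniformly in $u$ and such $t$. For a function $f$ on the line, write $S_f(u)=n^{-1/2}\sum_if(u\cdot\xi_i)$. With $f_a(x)=\sqrt{2\pi}\,(1\{x>0\}-\frac12)-ax$, we get

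$$\Delta_n(u,t_n)=d^{-1/2}S_{f_a}(u)-\sqrt{n/d}\;u\cdot b_n+o_p(1),\tag{16}$$

uniformly in $u$. The covariance of $S_{f_a}$ is $\arcsin q-q+(1-a)^2q$, where $q=u\cdot v$.

More generally, consider a fixed $f(x)=c_11\{x>s\}+c_2x+c_3$ with normal mean zero. Differentiate the bivariate normal distribution function with respect to the correlation to obtain

$$P\{u\cdot x>s,\ v\cdot x\le s\}=\frac1{2\pi}\int_{u\cdot v}^1(1-q^2)^{-1/2}\exp\Big(-\frac{s^2}{1+q}\Big)dq\le|u-v| .\tag{17}$$

Apply (10) to the indicator in $f$, and use $\mathbf E|\sqrt n\,\bar\xi|\le\sqrt d$ for the linear term. This gives

$$\lim_{\delta\to0}\limsup_n\ d^{-1/2}\,\mathbf E\sup_{|u-v|\le\delta}|S_f(u)-S_f(v)|=0.\tag{18}$$

The same holds for the Gaussian process with the covariance of $S_f$, as one sees by letting $n\to\infty$ in (10) with $d$ fixed.

Step 5 will need several samples at once. Fix $L$, and let $X^1,\dots,X^L$ be standard normal data matrices. Suppose that rows with different indices are independent, and that for each $i$ the $i$th rows are copies of some independent normal vectors, assigned in a nonrandom pattern. Let $p_{kl}$ be the fraction of rows shared by $X^k$ and $X^l$. Let $S^l$ be the process $S_f$ built from $X^l$. Let $Z^1,\dots,Z^L$ be centered and jointly Gaussian with the same covariances as $S^1,\dots,S^L$, namely $p_{kl}\,Pf(u\cdot x)f(v\cdot x)$.

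**(19) Lemma:** *Let $T$ be a nonempty compact set of $L$-tuples of unit vectors, and let $c$ be a continuous function on $T$. Both are nonrandom and may depend on $n$. The variable*

$$G=\sup_T\Big[c(u_1,\dots,u_L)+\frac1{L\sqrt d}\sum_lS^l(u_l)\Big]$$

*has variance $O(1/d)$. Its expectation changes by $o(1)$ when each $S^l$ is replaced by $Z^l$.*

**Proof:** Redraw the $i$th rows of all the samples. Evaluation at a near maximizer $(u_l)$ shows that $G$ decreases by at most

$$C(nd)^{-1/2}\sum_l\big(1+|u_l\cdot\xi_i^l|+|u_l\cdot\tilde\xi_i^l|\big),$$

where the new rows $\tilde\xi^l_i$ are independent of the $u_l$. The one-sided Efron-Stein inequality gives $\operatorname{var}G\le C(n+\mathbf E\|X\|^2)/nd\le C/d$.

For the expectation we use Lindeberg's method with a soft maximum, as in Chatterjee (2005). Take a $\delta$-net of the sphere with at most $(3/\delta)^d$ points, and replace each argument of $S^l$ or $Z^l$ by its nearest net point. By (18), the limiting error vanishes as $\delta\to0$. Now $\sqrt d\,G$ has the form $\max_{j\le N}(c_j+x_j)$, with nonrandom $c_j$ and $\log N\le Ld\log(3/\delta)$. Replace this maximum by

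$$\Psi(x)=\tau^{-1}\log\sum_j\exp\{\tau(c_j+x_j)\},$$

at a cost of at most $\tau^{-1}\log N$.

The vector $x$ is a sum of $n$ independent centered vectors. Exchange them one at a time for Gaussian vectors with the same covariances. Let $y$ be a summand of either kind, and let $x$ now denote the sum of the others. The coordinates of $\sqrt n\,y$ are uniformly subgaussian. Write $\langle\cdot\rangle_\theta$ for the average over $j$ with weights proportional to $\exp\{\tau(c_j+x_j+\theta y_j)\}$. For $0\le\theta\le1$, Jensen's inequality gives

$$\Big|\frac{d^3}{d\theta^3}\Psi(x+\theta y)\Big|\le8\tau^2\langle|y_j|^3\rangle_\theta\le8\tau^2\big\langle|y_j|^3\exp(\tau|y_j|)\big\rangle_0\,\big\langle\exp(\tau|y_j|)\big\rangle_0 .$$

The weights at $\theta=0$ are independent of $y$. So the right side has expectation at most $C\tau^2n^{-3/2}$ when $\tau\le\sqrt n$. The Taylor terms of order at most two have matching expectations. After division by $\sqrt d$, the total error is at most $C\sqrt d/\tau+C\tau^2/\sqrt{nd}$. This tends to zero for $\tau=\sqrt d\,(n/d)^{1/6}$. ∎

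Let $Z$ have covariance $\arcsin q-q$. Split it into independent parts, $Z=Z_k+R_k$, where the covariance of $Z_k$ is the Taylor polynomial of degree $k$. The variance $\sigma_k^2$ of $R_k(u)$ tends to zero, and $\mathbf E(R_k(u)-R_k(v))^2\le\pi|u-v|$. By Dudley's bound,

$$d^{-1/2}\,\mathbf E\sup_u|R_k(u)|\le C\int_0^{2\sigma_k}\sqrt{\log(C/x)}\,dx,\tag{20}$$

which tends to zero as $k\to\infty$, uniformly in $d$.

The Gaussian version of (16) is $d^{-1/2}Z(u)+u\cdot\zeta$, where $\zeta=d^{-1/2}((1-a)g-\sqrt n\,b_n)$ and $g$ is an independent standard normal vector. The length of $\zeta$ tends to $h$ in mean. Its direction is immaterial, by rotation invariance of $Z$. Thus (11), (14) and (20) show that the expected supremum tends to $V(h)$. Lemma (19), with $L=1$, proves (i).

*Step 3. The rule.* First put the problem in a standard form. Let $e$ be the unit vector in the direction of $z=\bar\xi-t_n$. If $h=0$, use a fixed unit vector instead. Draw an independent $R$ from the chi distribution with $d$ degrees of freedom. Let $Y$ have rows

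$$y_i=\xi_i-\bar\xi+Re/\sqrt n .$$

The centered sample is rotation invariant and independent of $(R,e)$. So an independent uniform rotation turns $Y$ into a standard normal matrix. Everything below commutes with rotations, and we may calculate as if $Y$ were standard normal.

The shift that takes $\xi_i$ to $y_i$ takes $t_n$ to $\bar y-z=(1-h)\bar y+o_p(\sqrt{d/n})$. By (15), with $f=f_{1-h}$,

$$\Delta_n(u,t_n)=(nd)^{-1/2}\sum_if(u\cdot y_i)+o_p(1),\quad\text{uniformly in }u.\tag{21}$$

Fix a large integer $K$. For $1\le j<K$, put

$$q_j=j/K,\qquad p_j=M(q_j)/\Gamma'(q_j),\qquad\psi_j(x)=(1-q_j)^{-1/2}\exp\Big(-\frac{x^2}{2(1-q_j)}\Big)+h-1 .$$

Start with $v_1=y_1/|y_1|$. Given orthonormal $v_1,\dots,v_j$, set $m_j=(v_1+\dots+v_j)/\sqrt K$ and form

$$\sum_{i\le p_jn}\psi_j(m_j\cdot y_i)\,y_i.\tag{22}$$

Let $v_{j+1}$ be the normalized component of this vector orthogonal to $v_1,\dots,v_j$. The output is $\hat u_n=m_K$. In words, the rule follows the gradient of a smoothed count, while it narrows the smoothing window and brings in more observations. It takes $O(Knd)$ operations. Zero denominators will be seen to have probability tending to zero, and may be handled arbitrarily.

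Write (22) as $Y^TN_j$, with $N_j$ in $\mathbf R^n$. Let $w_1$ be the first coordinate vector of $\mathbf R^n$. Apply the Gram-Schmidt procedure to $w_1,N_1,\dots,N_{K-1}$ to get $w_1,\dots,w_K$. By induction, $Y^Tw_j$ lies in the span of $v_1,\dots,v_j$, and $v_j$ is the normalized component of $Y^Tw_j$ orthogonal to $v_1,\dots,v_{j-1}$.

Expose the vectors $Y^Tw_1,\ Yv_1,\ Y^Tw_2,\ Yv_2,\dots$ in this order. Each $w_j$ or $v_j$ is determined by what was exposed before it is used. At every stage, therefore, the block of $Y$ orthogonal to the $w$'s and $v$'s used so far is conditionally standard normal. This identifies all the components of $Yv_j$. The component along $w_k$ is zero for $k<j$. The component along $w_j$ is a chi variable with $d-j+1$ degrees of freedom, which is $\sqrt d+O_p(1)$. The rest is conditionally standard normal on the orthogonal complement of $w_1,\dots,w_j$. Fill out that rest with $j$ extra independent normal coordinates to get

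$$Yv_j=g_j+\sqrt d\,w_j+O_p(1).\tag{23}$$

Here $g_1,\dots,g_K$ are independent standard normal vectors in $\mathbf R^n$, and errors in vectors refer to Euclidean length.

Put $s_j=(g_1+\dots+g_j)/\sqrt K$. The coordinates of $(s_j)_{j\le K}$ are independent copies of a Brownian motion $\mathsf B$ observed at the times $j/K$. The variables $\psi_j(\mathsf B_{q_j})$ form a martingale, by the semigroup property of normal densities. A normal integral gives

$$\mathbf E\,\psi_j(\mathsf B_{q_j})^2=(1-q_j^2)^{-1/2}+h^2-1=\Gamma'(q_j).$$

By (23), $|Ym_j-s_j|=O_p(\sqrt d)=o_p(\sqrt n)$. Since $\psi_j$ is Lipschitz, replacing $Ym_j$ by $s_j$ changes $N_j$ by $o_p(\sqrt n)$. Write $M_j=M(j/K)$, and recall that the $p_j$ are nondecreasing. The law of large numbers gives $N_j\cdot N_k/n\to M_j$ for $j\le k$. Also $N_j\cdot w_1$ is bounded. With $N_0=0$, it follows that

$$w_{j+1}=\frac{N_j-N_{j-1}}{\sqrt{n(M_j-M_{j-1})}}+o_p(1).\tag{24}$$

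It also follows that the component of (22) which defines $v_{j+1}$ has length $\sqrt{nd}\,\big(\sqrt{M_j-M_{j-1}}+o_p(1)\big)$.

Let $\tilde f$ be the convolution of $f$ with a smooth even probability density on $[-\sigma,\sigma]$. It is odd, and its first two derivatives are bounded. The difference $f-\tilde f$ has mean zero and is a multiple of an average of signed indicators of intervals of length at most $\sigma$. By (10), replacing $f$ by $\tilde f$ in (21) causes a uniform error that vanishes as $n\to\infty$ and then $\sigma\to0$. Taylor's theorem and (23) give

$$\sum_i\tilde f(m_K\cdot y_i)=\sum_i\tilde f(s_{K,i})+\sqrt{d/K}\,\sum_{j=1}^K\sum_i\tilde f'(s_{K,i})\,w_{j,i}+O_p(\sqrt n+d).$$

Divide by $\sqrt{nd}$. The first sum, the remainder and the term $j=1$ all tend to zero.

For the other terms use (24) and the law of large numbers. The conditional expectation of $\tilde f'(\mathsf B_1)$ given $\mathsf B_{q_j}$ is the convolution of $\psi_j$ with the smoothing density, evaluated at $\mathsf B_{q_j}$. Hence $p_j\mathbf E[\tilde f'(\mathsf B_1)\psi_j(\mathsf B_{q_j})]\to M_j$ as $\sigma\to0$. We conclude that, in probability,

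$$\Delta_n(\hat u_n,t_n)\to\sum_{j=1}^{K-1}\sqrt{(M_j-M_{j-1})/K}\ \ge\ \int_0^{1-1/K}\sqrt{M'}\,dq .$$

The inequality is that of Cauchy and Schwarz. The integral exceeds $A(h)-\varepsilon$ when $K$ is large.

*Step 4. Stability of the rule.* Let $G_j(Y,m)$ be the vector (22) divided by $\sqrt{nd}$, with a general $m$ of the unit ball in place of $m_j$. We claim that, with probability tending to one,

$$\sup_{|m|\le1}\Big\|\sum_{i\le p_jn}\psi_j'(m\cdot y_i)\,y_iy_i^T\Big\|\le C\sqrt{nd}.\tag{25}$$

It is enough to bound the quadratic form at each $v$ in a ¼-net of at most $9^d$ unit vectors. Put $\alpha_i=(v\cdot y_i)^2$ and $\kappa=\sqrt{n/d}$. We have

$$\mathbf E\exp(\tfrac14\alpha_i1\{\alpha_i>\kappa\})\le1+C\exp(-\kappa/8)\le1+Cd/n .$$

So the terms with $\alpha_i>\kappa$ contribute at most $Cd$, except with probability $\exp(-3d)$.

The remaining terms, $\psi_j'(m\cdot y_i)\alpha_i1\{\alpha_i\le\kappa\}$, are odd in $y_i$ and thus centered. They are bounded by $C\kappa$ and have variance at most $C$. Symmetrize with random signs $\epsilon_i$ and apply the contraction principle. The expected supremum over $m$ of the absolute sum is at most

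$$C\,\mathbf E\Big|\sum_{i\le p_jn}\epsilon_i\alpha_i1\{\alpha_i\le\kappa\}\,y_i\Big|\le C\sqrt{nd}.$$

By Talagrand's inequality, the supremum is at most $C(\sqrt{nd}+\kappa d)=2C\sqrt{nd}$, except with probability $\exp(-3d)$. A union bound proves (25).

Consider the set of matrices $Y$ for which $\|Y\|\le3\sqrt n$ and $|y_1|\ge\sqrt d/2$, and for which, for each $j$, the bound (25) holds, $|G_j(Y,0)|\le C$, and the length computed after (24) is at least half its asymptotic value. This set has probability tending to one. On it, $G_j$ is bounded and

$$|G_j(Y,m)-G_j(\tilde Y,\tilde m)|\le Cd^{-1/2}\|Y-\tilde Y\|_F+C|m-\tilde m| .$$

By induction each $v_j$, and so $m_K$, is a $Cd^{-1/2}$-Lipschitz function of $Y$ on the set. Extend $m_K$ to all matrices by Kirszbraun's theorem, and project onto the unit ball.

Finally, replace $R$ by $\min(R,2\sqrt d)$. If $h>0$, also replace $e$ by $z/\max(|z|,\frac12h\sqrt{d/n})$. With probability tending to one this leaves $Y$ unchanged. It makes $Y$ a $C$-Lipschitz function of $X$, because $z$ is $|1-a|n^{-1/2}$-Lipschitz. The rule is therefore stable, with $\lambda_n=C/\sqrt d$. Part (ii) is proved.

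*Step 5. The barrier.* When a stable rule is run on overlapping samples, its outputs form a tree with orthogonal branches. The next lemma limits the average gain at one node of such a tree.

**(26) Lemma:** *Let $\Lambda$ be a polynomial with nonnegative coefficients and $\Lambda(0)=0$. Let $2\le B<d$, and let $W,W_1,\dots,W_B$ be independent centered Gaussian polynomials on $\mathbf R^d$ with covariance $\Lambda(x\cdot y)$. Take $0\le p\le\tilde p\le1$ and $0\le q\le\tilde q\le1$. Put $U=\sqrt p\,W$ and $U_c=U+\sqrt{\tilde p-p}\,W_c$. Then*

$$\frac1{\sqrt d}\,\mathbf E\sup\frac1B\sum_{c=1}^B\big[U_c(m+\delta_c)-U(m)\big]\le\sqrt{(\tilde q-q)\big(\tilde p\Lambda'(\tilde q)-p\Lambda'(q)\big)}+C\sqrt{\frac{\log B}B}.$$

*The supremum runs over mutually orthogonal $m,\delta_1,\dots,\delta_B$ with $|m|^2=q$ and $|\delta_c|^2=\tilde q-q$. The constant depends only on $\Lambda$.*

**Proof:** Fix $m$, and put $\rho=\tilde q-q$. On the orthogonal complement of $m$, the process

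$$\delta\mapsto U_c(m+\delta)-U_c(m)-\delta\cdot\nabla U(m)$$

has covariance $\eta(\delta\cdot\tilde\delta)$, where $\eta(x)=\tilde p[\Lambda(q+x)-\Lambda(q)]-p\Lambda'(q)x$. The coefficients of $\eta$ are nonnegative. On the sphere $|\delta|^2=\rho$, the increments therefore have variance at most $\eta'(\rho)|\delta-\tilde\delta|^2$. By the Sudakov-Fernique inequality, the expected supremum is at most $\sqrt{d\rho\,\eta'(\rho)}$. This is the main term.

The omitted terms $U_c(m)-U(m)$ have mean zero. The average of the $\delta_c$ has length at most $B^{-1/2}$, so the omitted gradient terms contribute at most $C\sqrt{d/B}$.

Now let $m$ vary. By orthogonality, the $B$ summands in the lemma are uncorrelated, and their average has variance at most $\Lambda(1)/B$. Take a $1/B$-net for the direction of $m$, with at most $(3B)^d$ points. By Gaussian concentration, maximizing over the net adds at most $C\sqrt{d\log(3B)/B}$ to the expectation.

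Any configuration can be carried to one with $m$ in the net by a rotation within $1/B$ of the identity. The expected cost is at most $C\sqrt d/B$. Indeed $\mathbf E\sup_{|x|\le1}|\nabla W(x)|\le C\sqrt d$, since a Gaussian multilinear form of fixed order has expected norm $O(\sqrt d)$. ∎

Suppose (iii) fails. Along a subsequence, some stable rule *succeeds*, in the sense that $\Delta_n(\hat u_n,t_n)>A(h)+\varepsilon$, with probability bounded away from zero. By Markov's inequality we can fix the randomization so that this remains true and so that $\hat u_n-g_n(X)$ still tends to zero in probability. Let $\theta>0$ be a lower bound for the probability of success.

List the $nd$ entries of $X$ row by row. Let $\chi(k)$ be the expected squared length of the conditional mean of $g_n(X)$, given the first $k$ entries. Orthogonality of martingale increments and the Lipschitz bound give

$$0\le\chi(k)-\chi(k-1)\le\lambda_n^2,\qquad\chi(nd)\to1 .$$

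Pass to a further subsequence along which $\chi(0)$ converges. In this step, $q_0$ denotes that limit. Fix integers $K$ and $B$. We can choose $0=k_0\le k_1\le\dots\le k_K=nd$ so that

$$\chi(k_j)\to q_j=q_0+j(1-q_0)/K .$$

Take a rooted tree of height $K$ in which each internal node has $B$ children. Give each node at level $j$ its own independent normal values for the entries $k_{j-1}+1,\dots,k_j$. Each of the $L=B^K$ leaves $l$ then carries a data matrix $X^l$. Jensen's inequality, applied level by level, shows that the rule succeeds at all leaves with probability at least $\theta^L$.

If the last common node of leaves $k$ and $l$ is at level $j$, then $g_n(X^k)\cdot g_n(X^l)$ has mean $\chi(k_j)$. By the Gaussian Poincaré inequality, its variance is at most $4\lambda_n^2$. So the Gram matrix of the outputs converges in probability to the matrix $Q$ with the corresponding entries $q_j$. Let $T$ be the set of $L$-tuples with Gram matrix exactly $Q$. Polar decomposition, and continuity of the matrix square root, put the outputs within $o_p(1)$ of a member of $T$. By (16) and (18), the variable

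$$G=\sup_T\frac1L\sum_l\Big[d^{-1/2}S^l(u_l)-\sqrt{n/d}\;u_l\cdot b_n\Big],\qquad f=f_a,$$

exceeds $A(h)+\varepsilon/2$ with probability at least $\theta^L-o(1)$.

Round the $k_j$ to multiples of $d$, say $p_jnd$, so that $0=p_0\le\dots\le p_K=1$. This alters at most $K$ rows in each sample, and changes $G$ by $O_p(n^{-1/2})$. Lemma (19) now applies. To reach a contradiction, it suffices to choose $K$ and $B$ so that the Gaussian version of $G$ has expectation at most $A(h)+\varepsilon/3$ for large $n$.

By (20), at a cost that is arbitrarily small and does not depend on $K$ or $B$, we may replace the covariance of $S_{f_a}$ by one of its Taylor polynomials $\Lambda$. Note that $\beta^2+\Lambda'\le\Gamma'$. Attach an independent Gaussian polynomial with covariance $(p_j-p_{j-1})\Lambda$ to each node at level $j\ge1$. The process at a leaf is the sum of these along its path.

The members of $T$ have a matching description. Attach mutually orthogonal vectors to the nodes, of squared length $q_0$ at the root and $q_j-q_{j-1}$ at level $j$, and sum along paths. The resulting tuple has Gram matrix $Q$. For large $d$ every member of $T$ arises in this way, because tuples with equal Gram matrices differ by an orthogonal transformation.

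The average of the $u_l$ is within $B^{-1/2}$ of the root vector. So the term in $b_n$ contributes at most $\beta\sqrt{q_0}+\beta B^{-1/2}+o(1)$. Telescope the random term along the paths, and apply (26) at each internal node. With $\ell_j=\beta^2+p_j\Lambda'(q_j)$, the expectation is at most

$$\beta\sqrt{q_0}+\sum_{j=1}^K\sqrt{(q_j-q_{j-1})(\ell_j-\ell_{j-1})}+CK\sqrt{\log B/B}+o(1).\tag{27}$$

Take $\tilde h>h$, and let $\phi=\phi_{\tilde h}$ from Step 1. Bound each square root by $\sqrt{xy}\le\frac12(x/c+cy)$, with $c=\phi(0)$ in the first term and $c=\phi(q_{j-1})$ in the $j$th summand. If $q_0=1$ the summands vanish and need no bound. Since $\phi$ is nonincreasing, the first two terms of (27) total at most

$$\frac12\Big[\int_0^1\frac{dq}\phi+\beta^2\phi(0)+\sum_j\phi(q_j)(\ell_j-\ell_{j-1})\Big]+\Lambda'(1)\sup_{|x-y|\le1/K}|\phi(x)-\phi(y)| .$$

The measure with mass $\beta^2$ at $0$ and mass $\ell_j-\ell_{j-1}$ at $q_j$ meets the condition of (12). So half the bracket is at most $J_h(\phi)\le J_{\tilde h}(\phi)=A(\tilde h)$.

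Choose $\tilde h$ close to $h$, then the degree of $\Lambda$ large, then $K$ large, and then $B$ large. The expectation falls below $A(h)+\varepsilon/3$. This contradiction proves (iii), and completes the proof of the theorem. ∎

**Proof of (7):** The center has $h=1$, for which $r=1$. Since

$$\int_0^1\frac{dx}{1+x^4}=\frac{\pi+2\log(1+\sqrt2)}{4\sqrt2},$$

the first assertion follows from (i) and (iv). It also gives the lower bound in the second.

For the upper bound, choose finitely many thresholds $s$ that divide the line into intervals of normal probability at most $\delta$. By (10), it is enough to treat the half spaces $\{u\cdot x>s\}$ for one $s$ at a time, with either sign, and then let $\delta\to0$. Lemma (19) replaces each supremum by the expected supremum of a Gaussian process. By (17), the increments of that process have the largest variance when $s=0$. The Sudakov-Fernique inequality finishes the proof. ∎

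**Proof of (8):** Fix a large number $h^*$ and a fine finite grid in $[1,h^*]$. Let $e$ be the direction of $\bar\xi-t_n$. Run the rule of Step 3 with each grid value in place of $h$. From these outputs and $e$, return the direction whose half space holds the fewest observations. Only the differences $\xi_i-t_n$ are used.

By passing to subsequences, assume that $\sqrt{n/d}\,|t_n|\to\beta\in[0,\infty]$. Suppose $\beta\le h^*-1$. Then $h=\sqrt{1+\beta^2}$ is close to a grid value $\tilde h$. Replacing $h$ by $\tilde h$ changes the right side of (21) by at most $|h-\tilde h|+o_p(1)$. The claim follows from (i), (iv), Step 3 and the continuity of $A$.

Suppose instead that $\beta>h^*-1$. By (7), with probability tending to one, $\Delta_n(u,t_n)$ is uniformly within 3 of $\sqrt{2\pi n/d}\,(\frac12-\Phi(u\cdot t_n))$. The maximum of this expression over $u$ tends to $\beta$. At $u=e$ the expression is within $2+o_p(1)$ of its maximum, because $-e\cdot t_n\ge|t_n|-2|\bar\xi|$. Thus $\Delta_n(e,t_n)$ is within 9 of a supremum that exceeds $h^*-5$. This suffices when $h^*$ is large. ∎

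## Remarks

The depth of the center depends only on the directions $\xi_i/|\xi_i|$. The first limit in (7) therefore holds for every spherically symmetric distribution with no atom at the origin. The rule of Step 3 applies there too, once the observations are given new, independent chi lengths.

Depth is affine invariant, so (i) extends to any nonsingular normal distribution, with distances taken in the Mahalanobis metric. As stated, the algorithms use knowledge of the covariance matrix but not of the mean.

The gap in (iv) is strict, but at the sample mean it is numerically small. There $A(0)=\pi/\sqrt2\approx2.221$. A trial function that equals $\gamma^{-1/2}$ on $[0.95,1)$, and is linear on $[0,0.95]$ with $\phi(0)=2.41$, gives $V(0)<2.231$.

Part (iii) is a statement about stable rules. It does not exclude all polynomial time algorithms, and when $n$ grows faster than exponentially in $d$, a search over a net of directions takes time polynomial in $n$. The theorem is also confined to the points (3). It makes no uniform claim over points chosen from the data in other ways.

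## References

Bai, Z.-D. and He, X. (1999), "Asymptotic distributions of the maximal depth estimators for regression and multivariate location". *Ann. Statist.* 27, 1616-1637.

Bickel, P.J., Kur, G. and Nadler, B. (2018), "Projection pursuit in high dimensions". *Proc. Natl. Acad. Sci.* 115, 9151-9156.

Bolthausen, E. (2014), "An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model". *Comm. Math. Phys.* 325, 333-366.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press, Oxford.

Briend, S., Lugosi, G. and Oliveira, R.I. (2023), "On the quality of randomized approximations of Tukey's depth". arXiv:2309.05657.

Chatterjee, S. (2005), "A simple invariance theorem". arXiv:math/0508213.

Chen, M., Gao, C. and Ren, Z. (2018), "Robust covariance and scatter matrix estimation under Huber's contamination model". *Ann. Statist.* 46, 1932-1960.

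Chen, W.-K. and Sen, A. (2017), "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models". *Comm. Math. Phys.* 350, 129-173.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014), "Gaussian approximation of suprema of empirical processes". *Ann. Statist.* 42, 1564-1597.

Gardner, E. and Derrida, B. (1988), "Optimal storage properties of neural network models". *J. Phys. A* 21, 271-284.

Györgyi, G. and Reimann, P. (1997), "Parisi phase in a neuron". *Phys. Rev. Lett.* 79, 2746-2749.

Haussler, D. (1995), "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension". *J. Combin. Theory A* 69, 217-232.

Hodges, J.L. (1955), "A bivariate sign test". *Ann. Math. Statist.* 26, 523-527.

Huang, B. and Sellke, M. (2021), "Tight Lipschitz hardness for optimizing mean field spin glasses". arXiv:2110.07847.

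Huang, B. and Sellke, M. (2023), "Algorithmic threshold for multi-species spherical spin glasses". arXiv:2303.12172.

Jagannath, A. and Tobasco, I. (2017), "Low temperature asymptotics of spherical mean field spin glasses". *Comm. Math. Phys.* 352, 979-1017.

Johnson, D.S. and Preparata, F.P. (1978), "The densest hemisphere problem". *Theoret. Comput. Sci.* 6, 93-107.

Massé, J.-C. (2002), "Asymptotics for the Tukey median". *J. Multivariate Anal.* 81, 286-300.

Minsker, S. and Shen, Y. (2024), "Improved performance guarantees for Tukey's median". arXiv:2410.00219.

Montanari, A. (2019), "Optimization of the Sherrington-Kirkpatrick Hamiltonian". *Proc. 60th IEEE Symposium on Foundations of Computer Science.*

Montanari, A. and Zhou, K. (2024), "Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?" arXiv:2406.02970.

Nolan, D. (1988), "Asymptotics for a multivariate location estimator". Technical Report 149, Dept. of Statistics, University of California, Berkeley.

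Subag, E. (2018), "Free energy landscapes in spherical spin glasses". arXiv:1804.10576.

Subag, E. (2021), "Following the ground states of full-RSB spherical spin glasses". *Comm. Pure Appl. Math.* 74, 1021-1044.
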